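\documentclass[10pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf \Large Sharp Orders of Approximation of the Integral Funnel \\[1mm]
and Attainable Sets of Control-Affine Systems \\[2mm]
with Limited Control Resources}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}

\textbf{Abstract.} A control-affine system is considered whose coefficients are locally Lipschitz in time and state and grow at most linearly. The control functions fill a ball of $L_p$, $p\ge 1$. It is known that the additional bound $\|u(t)\|\le\beta$ changes the set of trajectories by $O(\beta^{-(p-1)})$. We prove that it changes the integral funnel only by $O(\beta^{-p})$ and the attainable set at a fixed time only by $O(\beta^{-(2p-1)})$. The last estimate becomes $O(\beta^{-(3p-2)})$ if the coefficients have locally Lipschitz derivatives. For each of the three sets we then find the worst-case order of approximation by finitely many Euler's broken lines, jointly in all four discretization parameters. For $1\le p<2$ and time step $\Delta$, the best bound $\beta$ for the funnel is of order $\Delta^{-1/2}$ and gives the error $O(\Delta^{p/2})$, while the best order for the set of trajectories is $\Delta^{1-1/p}$. Examples show that these orders cannot be improved.

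\section{Introduction}

The behaviour of a control system is usually described by three sets. The set of trajectories lies in the space of continuous functions, the integral funnel is the union of the graphs of the trajectories, and an attainable set is the section of the funnel at a given time. An approximation of the first set yields approximations of the other two, with at least the same accuracy.

When the control resource is limited by an integral constraint $\|u(\cdot)\|_p\le r$, an admissible control function may contain arbitrarily high pulses. A finite approximation therefore begins with an artificial geometric constraint $\|u(t)\|\le\beta$. After that the time, the norm of the control vector and its direction are discretized, with steps $\Delta$, $\delta$ and $\sigma$. Approximations of this kind were developed in \cite{gnu}, \cite{goau} for attainable sets of systems which are affine in the control, and in \cite{gus} for attainable sets of nonlinear systems. N.~Huseyin, A.~Huseyin and Guseinov \cite{hhg} proved convergence for the set of trajectories of a nonlinear system with $p>1$, and deduced from it the convergence for the attainable sets and the funnel. Their recent paper \cite{hhg2} gives error estimates for all three sets of an affine system having both $L_p$-bounded and $L_\infty$-bounded controls. For purely geometric convex constraints, estimates of first and higher order in $\Delta$ can be found in \cite{df}, \cite{vel}.

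In \cite{gus}, \cite{hhg} the error caused by the constraint $\|u(t)\|\le\beta$ is estimated by $O(\beta^{-(p-1)})$ at the level of trajectories, and the other two sets inherit this estimate. We ask whether accuracy is lost in this passage, and how $\beta$ should be chosen if only the funnel or an attainable set is wanted.

We answer both questions for affine systems whose coefficients grow at most linearly and are locally Lipschitz in time as well as in the state. The worst-case orders are listed below. The last two columns refer to Euler's broken lines with $1\le p\le2$ and with $\delta$, $\sigma$ small enough.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
 & error due to $\beta$ & best $\beta$ & total error \\ \hline
set of trajectories & $\beta^{-(p-1)}$ & $\Delta^{-1/p}$ & $\Delta^{1-1/p}$ \\
integral funnel & $\beta^{-p}$ & $\Delta^{-1/2}$ & $\Delta^{p/2}$ \\
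attainable set, Lipschitz coefficients & $\beta^{-(2p-1)}$ & $\Delta^{-1/(p+1)}$ & $\Delta^{(2p-1)/(p+1)}$ \\
attainable set, $C^{1,1}$ or smoother coefficients & $\beta^{-(3p-2)}$ & $\Delta^{-1/(2p)}$ & $\Delta^{3/2-1/p}$
\end{tabular}
\end{center}

Since the first line is sharp, the other lines cannot be obtained by estimating the uniform distance between trajectories. To our knowledge they are new. For example, if $p=2$ and the system is smooth, then controls of amplitude $O(\varepsilon^{-1/4})$, instead of $O(\varepsilon^{-1})$, reproduce the attainable set up to $\varepsilon$. For $p<2$ the constraint $\|u(t)\|\le\beta$ also regularizes Euler's scheme: without it, the worst-case order for the funnel drops from $p/2$ to $2-2/p$. For $p=1$ the funnel is still approximated with order $1/2$, although the set of trajectories need not be approximated at all. In the whole nonlinear class of \cite{hhg} the exponent $p-1$ cannot be improved (Remark \ref{rnon}).

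The proofs slow the pulses down instead of cutting them off. Treating time as a state variable is standard in impulsive control \cite{br}. Slowing the fast parts of a curve at the expense of its slow parts is a known device of the calculus of variations \cite{cfm}, \cite{mar}. We localize this exchange by the rising sun lemma of F.~Riesz, which gives the exponent $2p-1$. To reach $3p-2$, we spend the resource saved by the slowing on short excursions which cancel the leading term of the error. The rounding of the controls uses the linear dependence argument of B\'ar\'any and Grinberg \cite{bg}. As in sum-up rounding \cite{sbd}, only the integrals of the rounding errors are kept small.

Section 2 contains the conditions on the system and two auxiliary propositions. The error caused by the geometric constraint is estimated in Section 3 (Theorem \ref{tcap}). Section 4 deals with finite sets of trajectories and of Euler's broken lines (Theorem \ref{tfin}). In Section 5 the matching lower bounds are proved (Theorem \ref{tlow}). It is also shown there that for Lipschitz systems with two controls and $1<p<2$, exact integration of the piecewise-constant controls does not improve the orders (Theorem \ref{texact}).

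\section{The Control System and Auxiliary Propositions}

We study the system
\begin{equation}\label{sys}
\dot x(t)=f(t,x(t))+B(t,x(t))u(t),\qquad x(0)=x_0,\qquad t\in[0,\theta],
\end{equation}
with state $x(t)\in\mathbb R^n$ and control $u(t)\in\mathbb R^m$. The Euclidean norm is written $\|\cdot\|$, and $|E|$ is the Lebesgue measure of a set $E$. The following conditions are assumed throughout.

\vspace{2mm}
\textbf{2.A.} The functions $f:\mathbb R\times\mathbb R^n\to\mathbb R^n$ and $B:\mathbb R\times\mathbb R^n\to\mathbb R^{n\times m}$ are locally Lipschitz in $(t,x)$.

\vspace{2mm}
\textbf{2.B.} There is $c_0>0$ such that $\|f(t,x)\|+\|B(t,x)\|\le c_0(1+\|x\|)$ on $[0,\theta]\times\mathbb R^n$.

\vspace{2mm}
Every such system is said to have \emph{smoothness} $s=1$. It has smoothness $s\in(1,2]$ if $f$ and $B$ are differentiable and their derivatives are locally H\"older in $(t,x)$ with exponent $s-1$. We fix $1\le p<\infty$ and $r>0$, and put
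\[
k=p+s(p-1),\qquad q=\min\{p,2\}.
\]
Thus $k=2p-1$ for $s=1$ and $k=3p-2$ for $s=2$. The letters $C$, $c$ denote positive constants which may change from line to line. They depend on the system and on $x_0,\theta,p,r,s$, but not on the control functions or the discretization parameters.

The set of admissible control functions is
\[
U=\{u\in L_p([0,\theta];\mathbb R^m):\ \|u\|_p\le r\}.
\]
Each $u\in U$ satisfies $\|u\|_1\le K:=r\theta^{1-1/p}$ and generates a unique trajectory $x_u$. The set of trajectories, the integral funnel and the attainable set are
\[
X=\{x_u:u\in U\},\qquad F=\{(t,x_u(t)):t\in[0,\theta],\ u\in U\},\qquad X(\theta)=\{x_u(\theta):u\in U\}.
\]
If a subset of $U$ is marked by a superscript, the three sets generated by it carry the same superscript. The Hausdorff distances in $C([0,\theta];\mathbb R^n)$ and in $\mathbb R^l$ are denoted by $h_C$ and $h_l$. Any fixed positive time may play the role of $\theta$, but the constants depend on this time.

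To describe changes of time, put $\xi=(t,x)$ and $a(\xi)=(1,f(t,x))$. Let $A(\xi)$ be the matrix obtained from $B(t,x)$ by adding a zero first row, and let $A_1,\dots,A_m$ be its columns. A nonnegative function $w$ on an interval $[0,T]$ with $\int_0^Tw=\theta$ will be called a \emph{clock}. For a clock $w$ and a function $u:[0,T]\to\mathbb R^m$ with $\|u\|_1\le K$ consider the equation
\begin{equation}\label{ext}
\xi'(\tau)=w(\tau)a(\xi(\tau))+A(\xi(\tau))u(\tau),\qquad \xi(0)=(0,x_0).
\end{equation}
By 2.B and Gronwall's inequality, all its solutions stay in a fixed compact cylinder $D$. Suppose that $w\ge1/2$. Put $t(\tau)=\int_0^\tau w$ and define $v$ on $[0,\theta]$ by $v(t(\tau))=u(\tau)/w(\tau)$. A change of variable gives
\begin{equation}\label{change}
\xi(\tau)=\big(t(\tau),x_v(t(\tau))\big),\qquad \|v\|_1=\|u\|_1,\qquad \|v\|_p^p=\int_0^T\|u\|^pw^{1-p}.
\end{equation}
We say that $v$ is \emph{represented} by the pair $(w,u)$.

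\begin{proposition}\label{pclock}
Let the system have smoothness $s$. Let $\xi_0$, $\xi_1$ solve \eqref{ext} with the same $u$, $\|u\|_1\le K$, and with clocks $w_0$, $w_1$. Put $d(\tau)=\int_0^\tau(w_1-w_0)$. Then
\begin{align}
\max_\tau\|\xi_1(\tau)-\xi_0(\tau)\|&\le C\int_0^T|w_1-w_0|,\label{cl0}\\
\|\xi_1(T)-\xi_0(T)\|&\le C\int_0^T|d|\,\|u\|.\label{cl1}
\end{align}
Suppose, in addition, that $[0,T]$ is divided into finitely many intervals $Q$, each satisfying $\int_Qd\cdot u=0$ and $\int_Q(w_0+w_1+\|u\|)\le L$. Then
\begin{equation}\label{cl2}
\|\xi_1(T)-\xi_0(T)\|\le CL^{s-1}\int_0^T|d|\,\|u\|.
\end{equation}
The constants do not depend on $T$ or on the clocks.
\end{proposition}

\begin{proof}
Estimate \eqref{cl0} follows from Gronwall's inequality. Assume for the moment that $a$ and $A$ are continuously differentiable. For $\lambda\in[0,1]$ let $\xi_\lambda$ correspond to the clock $w_\lambda=w_0+\lambda(w_1-w_0)$, and let the matrix $\Psi_\lambda$ solve
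\[
\Psi_\lambda'=-\Psi_\lambda\Big[w_\lambda\,\partial a(\xi_\lambda)+\sum_{l=1}^mu_l\,\partial A_l(\xi_\lambda)\Big],\qquad\Psi_\lambda(T)=I,
\]
where $\partial$ denotes the Jacobian matrix. In the derivative of $\Psi_\lambda a(\xi_\lambda)$ the terms with $w_\lambda$ cancel. Hence $(\Psi_\lambda a(\xi_\lambda))'=G_\lambda u$, where the $l$-th column of $G_\lambda$ is $\Psi_\lambda\,(\partial a\,A_l-\partial A_l\,a)(\xi_\lambda)$. Since $d(0)=d(T)=0$, the variational equation and integration by parts give
\[
\frac{\partial\xi_\lambda(T)}{\partial\lambda}=\int_0^T\Psi_\lambda a(\xi_\lambda)\,d'=-\int_0^Td\cdot G_\lambda u.
\]
The matrix $G_\lambda$ is bounded in terms of $\theta$, $K$ and the bounds for $a$, $A$ and their first derivatives. Integration in $\lambda$ proves \eqref{cl1}. For Lipschitz $a$ and $A$ we cut them off outside a neighbourhood of $D$, mollify and pass to the limit.

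If $s=1$, then \eqref{cl2} coincides with \eqref{cl1}. Let $s>1$. The oscillations of $\xi_\lambda$ and $\Psi_\lambda$ on an interval $Q$ are at most $C\min\{L,1\}$, so the oscillation of $G_\lambda$ is at most $CL^{s-1}$. As $\int_Qd\cdot u=0$, we may subtract from $G_\lambda$ one of its values on $Q$ without changing $\int_Qd\cdot G_\lambda u$. This proves \eqref{cl2}.
\end{proof}

We use the rising sun lemma in the following form.

\begin{proposition}[F.~Riesz; see \cite{kls}]\label{psun}
Let the mean value of $\psi\in L_1([0,\theta];\mathbb R)$ be at most $\lambda$. Then there is an at most countable family of disjoint open intervals in $[0,\theta]$ such that the mean value of $\psi$ on each of them equals $\lambda$, and $\psi\le\lambda$ almost everywhere outside their union.
\end{proposition}

\section{Approximation by Bounded Control Functions}

For $\beta\ge1$ let
\[
U^\beta=\{u\in U:\ \|u(t)\|\le\beta\ \text{for almost all}\ t\in[0,\theta]\}.
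\]
The first estimate below is known (see \cite{gus}, \cite{hhg}) and is included for comparison.

\begin{theorem}\label{tcap}
Let the system \eqref{sys} satisfy 2.A, 2.B and have smoothness $s\in[1,2]$. Then for every $\beta\ge1$
\begin{equation}\label{cap}
h_C(X,X^\beta)\le\frac{C}{\beta^{p-1}},\qquad
h_{n+1}(F,F^\beta)\le\frac{C}{\beta^{p}},\qquad
h_n\big(X(\theta),X^\beta(\theta)\big)\le\frac{C}{\beta^{p+s(p-1)}}.
\end{equation}
\end{theorem}

\begin{proof}
Since $U^\beta\subset U$, only one side of each Hausdorff distance has to be estimated. All the sets are bounded, so we may assume that $\beta\ge16r\theta^{-1/p}$. Fix $u\in U$ and put
\[
g=\beta^{p-1}\int_{\{\|u\|>\beta\}}\|u\|\le r^p.
\]
Replacing $u$ by zero on $\{\|u\|>\beta\}$ changes it by $g\beta^{1-p}$ in $L_1$. Gronwall's inequality then gives the first estimate. The other two are proved in three steps.

\vspace{2mm}
\textbf{Step 1. Slowing down the pulses.} The mean value of $\|u\|$ is at most $r\theta^{-1/p}\le\beta/16$. Apply Proposition \ref{psun} to $\|u\|$ with $\lambda=\beta/16$. Denote the resulting intervals by $J$ and their union by $\Omega$. By Jensen's inequality,
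\begin{equation}\label{omega}
|\Omega|\le(16r/\beta)^p.
\end{equation}
For each $J$ put
\[
E_J=\{\tau\in J:\|u(\tau)\|>\beta\},\qquad P_J=\{\tau\in J:\|u(\tau)\|\le\beta/8\},
\]
\[
\mu_J=\frac1\beta\int_{E_J}\|u\|,\qquad \alpha_J=\int_{E_J}\Big(\frac{2\|u\|}{\beta}-1\Big).
\]
Then $\sum_J\mu_J=g\beta^{-p}$. From $\int_J\|u\|=\beta|J|/16$ we get $|P_J|\ge|J|/2$ and $0\le\alpha_J\le2\mu_J\le|J|/8$. Define
\[
w=\frac{2\|u\|}{\beta}\ \text{ on }E_J,\qquad w=1-\frac{\alpha_J}{|P_J|}\ \text{ on }P_J,\qquad w=1\ \text{ elsewhere in }[0,\theta].
\]
We have $\int_J(w-1)=0$ for every $J$, so $w$ is a clock. Also $w\ge3/4$ and $\|u\|/w\le\beta$ almost everywhere.

Let us compare $\int\|u\|^pw^{1-p}$ with $\int\|u\|^p$. On $E_J$ we have $w\ge2$, so the integral decreases by at least $(1-2^{1-p})\beta^p\mu_J$. By convexity, $(1-y)^{1-p}-1\le2(2^{p-1}-1)y$ for $0\le y\le1/2$. Hence on $P_J$ the integral increases by at most
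\[
(\beta/8)^p\cdot2(2^{p-1}-1)\cdot2\mu_J=2^{1-2p}(1-2^{1-p})\beta^p\mu_J.
\]
Since $2^{1-2p}\le1/2$, summation over $J$ gives
\begin{equation}\label{save}
\int_0^\theta\|u\|^pw^{1-p}\le r^p-c_pg,\qquad c_p=\tfrac12(1-2^{1-p})\ge0.
\end{equation}
Thus $(w,u)$ represents a control function $v\in U^\beta$.

Apply Proposition \ref{pclock} with $w_0=1$ and $w_1=w$. We have
\begin{equation}\label{wl1}
\int_0^\theta|w-1|=2\sum_J\alpha_J\le4g\beta^{-p}.
\end{equation}
By \eqref{change} and \eqref{cl0}, each point of the graph of $x_u$ lies within $C\beta^{-p}$ of the graph of $x_v$. This proves the estimate for the funnel.

The function $d_1(\tau)=\int_0^\tau(w-1)$ vanishes outside $\Omega$, and $|d_1|\le2\mu_J$ on $J$. Using \eqref{omega}, we obtain
\begin{equation}\label{mom}
\int_J|d_1|\,\|u\|\le\beta\mu_J|J|,\qquad \int_0^\theta|d_1|\,\|u\|\le Cg\beta^{1-2p}.
\end{equation}
Now \eqref{cl1} yields
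\begin{equation}\label{first}
\|x_v(\theta)-x_u(\theta)\|\le Cg\beta^{1-2p}.
\end{equation}
This completes the proof if $s=1$ or $p=1$. From now on $s>1$ and $p>1$, so that $c_p>0$.

\vspace{2mm}
\textbf{Step 2. Choice of intervals on which the control is small.} Let $\varphi=\|u\|^p+\beta^p\mathbf 1_\Omega$. By \eqref{omega}, $\int_0^\theta\varphi\le R:=(1+16^p)r^p$. Put
\begin{equation}\label{nu}
\nu=\kappa\beta\,(g/r^p)^{1/(2p-1)}\le\kappa\beta,
\end{equation}
where $\kappa\in(0,1/96]$ depends only on $p$ and $r$ and is fixed below. If $\nu\le\max\{1,(R/\theta)^{1/p}\}$, then $g\le C\beta^{1-2p}$. In this case \eqref{first} gives the error $C\beta^{2-4p}\le C\beta^{-k}$, as required.

Assume therefore that $\nu>1$ and $R\nu^{-p}<\theta$. Divide $[0,\theta]$ into intervals $Q_j$ of a common length $H\in[R\nu^{-p},2R\nu^{-p}]$. Then
\begin{equation}\label{block}
\int_{Q_j}\varphi\le\nu^pH,\qquad \int_{Q_j}\|u\|\le\nu H.
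\end{equation}
Set
\[
M_j=\int_{Q_j}|d_1|\,\|u\|,\qquad T_j=(M_j/\nu)^{1/2}.
\]
As $H\ge R\beta^{-p}>|\Omega|$, each $J$ meets at most two of the $Q_j$. By \eqref{mom} and the Cauchy--Schwarz inequality,
\[
\sum_jM_j^{1/2}\le2\sum_J(\beta\mu_J|J|)^{1/2}\le2\big(g\beta^{1-p}|\Omega|\big)^{1/2}.
\]
Together with \eqref{omega} and \eqref{nu} this gives $\nu^p\sum_jT_j\le C_1\kappa^{p-1/2}g$, where $C_1$ depends only on $p$ and $r$. We fix $\kappa$ so that $(2^p+96^p)C_1\kappa^{p-1/2}\le c_p$. Then
\begin{equation}\label{budget}
(2^p+96^p)\,\nu^p\sum_jT_j\le c_pg.
\end{equation}
In particular $\nu^pT_j\le R$, and so $T_j\le H$.

If $T_j>0$, then $Q_j$ contains at least $H/(2T_j)$ disjoint open intervals of length $T_j$. By \eqref{block}, one of them, say $I_j$, satisfies $\int_{I_j}\varphi\le2\nu^pT_j$. Consequently
\begin{equation}\label{slow}
\int_{I_j}\|u\|^p\le2\nu^pT_j,\qquad\int_{I_j}\|u\|\le2\nu T_j,\qquad|I_j\cap\Omega|\le2(\nu/\beta)^pT_j\le T_j/2.
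\end{equation}

\vspace{2mm}
\textbf{Step 3. Insertion of excursions.} For each $j$ with $T_j>0$ we do the following. Change the value of $w$ on $I_j\setminus\Omega$ from $1$ to $1/2$. This releases the time
\[
\ell_j=\tfrac12|I_j\setminus\Omega|\in[T_j/4,\,T_j/2].
\]
Cut the $\tau$-axis at a point of $I_j\setminus\Omega$ and insert there a new interval $W_j$ of length $\ell_j$. After these finitely many insertions we have a longer interval $[0,T]$. We keep the old names for the shifted sets and functions, and put $\widetilde Q_j=Q_j\cup W_j$. If $T_j=0$, then $W_j$ is empty and $\ell_j=0$.

Outside the $W_j$ let $w_0=1$, let $w_1$ be the modified $w$, and let $\tilde u=u$. On $W_j$ let $w_0=0$ and $w_1=1$, and let $\tilde u$ equal a vector $y_j$ on the first half of $W_j$ and $-y_j$ on the second half. Both $w_0$ and $w_1$ are clocks, and $w_1\ge1/2$. Let $\xi_0$, $\xi_1$ be the solutions of \eqref{ext} for the pairs $(w_0,\tilde u)$, $(w_1,\tilde u)$. On $W_j$ the solution $\xi_0$ moves along the field $A(\xi)y_j$ and returns along the same curve. Hence
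\begin{equation}\label{same}
\xi_0(T)=(\theta,x_u(\theta)).
\end{equation}

The function $d(\tau)=\int_0^\tau(w_1-w_0)$ does not depend on the $y_j$. It equals $d_1+d_2$, where $d_1$ is extended by zero to the $W_j$, and $d_2$ accounts for the changes made in this step. The function $d_2$ vanishes outside the sets $I_j\cup W_j$, satisfies $|d_2|\le\ell_j$ on $I_j\cup W_j$, and has derivative $1$ on $W_j$. Therefore $\int_{W_j}d\cdot\tilde u=-\ell_j^2y_j/4$. We choose
\[
y_j=\frac{4}{\ell_j^2}\int_{Q_j}d\cdot u.
\]
Then $\int_{\widetilde Q_j}d\cdot\tilde u=0$. This equality also holds when $T_j=0$, since in that case $M_j=0$. By \eqref{slow},
\[
\|y_j\|\le\frac4{\ell_j^2}\big(\nu T_j^2+2\nu T_j\ell_j\big)\le96\nu\le\beta.
\]

Let $\tilde v$ be the control function represented by $(w_1,\tilde u)$. Almost everywhere on $I_j\setminus\Omega$ we have $\|u\|/w_1\le\beta/8$, so $\|\tilde v(t)\|\le\beta$ almost everywhere. By \eqref{save}, \eqref{slow} and \eqref{budget},
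\[
\|\tilde v\|_p^p\le r^p-c_pg+\sum_j\big(2^{p-1}\cdot2\nu^pT_j+(96\nu)^p\ell_j\big)\le r^p.
\]
Thus $\tilde v\in U^\beta$, and $\|\tilde u\|_1=\|\tilde v\|_1\le K$.

It remains to apply \eqref{cl2}. From \eqref{mom} and \eqref{slow} we get
\[
\int_0^T|d|\,\|\tilde u\|\le\sum_j\big(M_j+2\nu T_j\ell_j+96\nu\ell_j^2\big)\le26\sum_jM_j\le Cg\beta^{1-2p}.
\]
From \eqref{wl1}, \eqref{block} and $\nu>1$ we get
\[
\int_{\widetilde Q_j}(w_0+w_1+\|\tilde u\|)\le2H+4g\beta^{-p}+\nu H+96\nu\ell_j\le C\nu H\le C\nu^{1-p}.
\]
Now \eqref{cl2}, \eqref{same} and \eqref{nu} give
\[
\|x_{\tilde v}(\theta)-x_u(\theta)\|\le C\nu^{-(s-1)(p-1)}g\beta^{1-2p}\le C\,g^{\,1-\frac{(s-1)(p-1)}{2p-1}}\,\beta^{-k}.
\]
The exponent of $g$ is positive and $g\le r^p$. This proves the third estimate.
\end{proof}

\section{Euler's Broken Lines and the Choice of the Bound $\beta$}

We use the finite set of control functions from \cite{gus}, \cite{hhg}. Let $t_i=i\Delta$, $i=0,\dots,N$, where $N\Delta=\theta$. Let $\Lambda=\{0,\delta,2\delta,\dots,\beta\}$, where $\beta/\delta$ is an integer. Let $S_\sigma$ be a finite subset of the unit sphere $S\subset\mathbb R^m$, and let
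\[
\sigma=\max_{e\in S}\,\min_{b\in S_\sigma}\|e-b\|.
\]
We write $\pi=(\beta,\Delta,\delta,\sigma)$ and assume that
\begin{equation}\label{range}
\beta\ge1,\qquad\delta\le1,\qquad\sigma\le1,\qquad\Delta\beta^p\le r^p.
\end{equation}
The last inequality only excludes norms which no admissible control function can keep for a whole step.

Let $U^\pi$ consist of those $v\in U$ which take on each $[t_i,t_{i+1})$ a constant value $v_i$ of the form $\rho b$, where $\rho\in\Lambda$ and $b\in S_\sigma$. Euler's broken line $z_v$ is given by $z_v(0)=x_0$ and
\[
z_v(t)=z_v(t_i)+(t-t_i)\big[f(t_i,z_v(t_i))+B(t_i,z_v(t_i))v_i\big],\qquad t\in[t_i,t_{i+1}].
\]
By 2.B and the discrete Gronwall inequality, we may assume that $D$ contains the graphs of all broken lines. Define the finite sets
\[
Z^\pi=\{z_v:v\in U^\pi\},\quad\Phi^\pi=\{(t_i,z_v(t_i)):0\le i\le N,\ v\in U^\pi\},\quad Z^\pi(\theta)=\{z_v(\theta):v\in U^\pi\}.
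\]
We also put
\[
\eta(\pi)=\Delta\beta^{2-q}+(p-1)\delta^q+\sigma^2,\qquad \mathcal D(u,v)=\max_{0\le i\le N}\Big\|\int_0^{t_i}(u-v)\Big\|.
\]

\begin{proposition}\label{peuler}
For every $u\in U^\beta$ and $v\in U^\pi$,
\[
\max_i\|x_u(t_i)-z_v(t_i)\|\le C\big(\Delta\beta^{2-q}+\mathcal D(u,v)\big).
\]
\end{proposition}

\begin{proof}
Put $l_i=\int_{t_i}^{t_{i+1}}(1+\|u\|)$. Then $\sum l_i\le C$ and $\sum l_i^2\le\Delta\int_0^\theta(1+\|u\|)^2\le C\Delta\beta^{2-q}$. Let $f_i$, $B_i$ be the values of $f$, $B$ at $(t_i,x_u(t_i))$. Condition 2.A gives $\|B_{i+1}-B_i\|\le Cl_i$ and
\[
x_u(t_{i+1})=x_u(t_i)+\Delta(f_i+B_iv_i)+B_i\int_{t_i}^{t_{i+1}}(u-v)+O(l_i^2).
\]
Summation by parts bounds the partial sums of the terms $B_i\int_{t_i}^{t_{i+1}}(u-v)$ by $C\mathcal D(u,v)$. Hence the numbers $\varepsilon_j=\|x_u(t_j)-z_v(t_j)\|$ satisfy
\[
\varepsilon_j\le C\Delta\sum_{i<j}(1+\|v_i\|)\varepsilon_i+C\big(\Delta\beta^{2-q}+\mathcal D(u,v)\big).
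\]
Since $\Delta\sum_i(1+\|v_i\|)\le\theta+K$, the discrete Gronwall inequality finishes the proof.
\end{proof}

The next statement adapts the argument of \cite{bg} so that the consumed resource does not grow.

\begin{proposition}\label{pround}
Let $Y_0,\dots,Y_{N-1}$ be random vectors in $\mathbb R^m$, each having a finite set of values of diameter at most $\Theta$. Then one can choose a value $v_i$ of each $Y_i$ so that
\[
\max_j\Big\|\sum_{i<j}(v_i-\mathbb EY_i)\Big\|\le(m+1)\Theta,\qquad\sum_i\|v_i\|^p\le\sum_i\mathbb E\|Y_i\|^p.
\]
\end{proposition}

\begin{proof}
We modify the distributions in stages $j=1,\dots,N$. At stage $j$ only the distributions with $i<j$ are changed, and the vector $\Sigma_j=\sum_{i<j}\mathbb E(Y_i,\|Y_i\|^p)\in\mathbb R^{m+1}$ is preserved. By induction, $\Sigma_j$ has its original value at the end of stage $j$.

Suppose that $m+2$ of these distributions are not point masses. Choose two atoms in each of them and transfer a signed mass $\lambda_i$ from one atom to the other. The change of $\Sigma_j$ is linear in $(\lambda_i)\in\mathbb R^{m+2}$, so it vanishes for some nonzero $(\lambda_i)$. Move in this direction until an atom disappears, and repeat. No atoms are created. Hence the stage ends after finitely many moves, and then all but at most $m+1$ of the first $j$ distributions are point masses.

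After stage $N$ let $v_i$ be a remaining atom of $Y_i$ of least norm. This gives the second inequality. The vector $v_i$ was an atom at the end of each stage $j$. It therefore differs from the mean of $Y_i$ at that moment by at most $\Theta$, and it does so for at most $m+1$ indices $i<j$. This gives the first inequality.
\end{proof}

\begin{proposition}\label{pdisc}
Under \eqref{range}, for every $u\in U^\beta$ there is $v\in U^\pi$ with $\mathcal D(u,v)\le C\eta(\pi)$.
\end{proposition}

\begin{proof}
Write the mean value of $u$ on $[t_i,t_{i+1}]$ as $\bar u_i=\|\bar u_i\|e_i$, where $e_i\in S$. Then $\|\bar u_i\|\le\beta$ and $\Delta\sum\|\bar u_i\|^p\le r^p$. Put $\rho_i=(1-\varepsilon)\|\bar u_i\|$, where $\varepsilon\in[0,1]$. Let $\hat\rho_i$ be the random variable with mean $\rho_i$ whose values are the two points of $\Lambda$ enclosing $\rho_i$. If $\rho_i\in\Lambda$, let $\hat\rho_i=\rho_i$. Taylor's formula gives
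\[
\mathbb E\hat\rho_i^{\,p}\le\rho_i^p+C(p-1)\delta^q(1+\rho_i^p).
\]
Here for $1<p\le2$ we use that $\rho^{p-1}$ is H\"older with exponent $p-1$, and for $p>2$ we bound the second derivative of $\rho^p$ on $[0,\rho_i+1]$. Hence
\[
\Delta\sum_i\mathbb E\hat\rho_i^{\,p}\le(1-\varepsilon)r^p+C_2(p-1)\delta^q.
\]
Take $\varepsilon=\min\{1,C_2(p-1)\delta^qr^{-p}\}$. Then the left-hand side is at most $r^p$; it is zero if $\varepsilon=1$.

The support function of the convex hull of $S_\sigma$ is at least $1-\sigma^2/2$ on $S$. So the ray through $e_i$ leaves this polytope at a point $\lambda_ie_i$ with $1-\sigma^2/2\le\lambda_i\le1$. Let $n_i$ be the outer unit normal of a supporting hyperplane at this point. The points $b\in S_\sigma$ on that hyperplane satisfy $\langle b,n_i\rangle\ge1-\sigma^2/2$, that is, $\|b-n_i\|\le\sigma$. Thus $\lambda_ie_i$ is the mean of a random vector $\hat b_i\in S_\sigma$ whose set of values has diameter at most $2\sigma$. We take $\hat b_i$ independent of $\hat\rho_i$.

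Apply Proposition \ref{pround} to $Y_i=\hat\rho_i\hat b_i$ with $\Theta=\delta+2\beta\sigma$. Since $\mathbb EY_i=(1-\varepsilon)\lambda_i\bar u_i$, we obtain $v\in U^\pi$ with
\[
\mathcal D(u,v)\le(m+1)\Delta(\delta+2\beta\sigma)+(\varepsilon+\sigma^2/2)K.
\]
Finally, \eqref{range} gives $\Delta\delta\le\Delta\beta^{2-q}$ and $2\Delta\beta\sigma\le\sigma^2+\Delta^2\beta^2\le\sigma^2+r^p\Delta\beta^{2-q}$.
\end{proof}

\begin{theorem}\label{tfin}
Let the system \eqref{sys} satisfy 2.A, 2.B and have smoothness $s\in[1,2]$. Then for all parameters satisfying \eqref{range},
\begin{align}
h_C(X,Z^\pi)&\le C\big(\beta^{-(p-1)}+\eta(\pi)\big),\label{f1}\\
h_{n+1}(F,\Phi^\pi)&\le C\big(\beta^{-p}+\eta(\pi)\big),\label{f2}\\
h_n\big(X(\theta),Z^\pi(\theta)\big)&\le C\big(\beta^{-p-s(p-1)}+\eta(\pi)\big).\label{f3}
\end{align}
The same estimates hold for the internal approximations $X^\pi$, $F^\pi$ and $X^\pi(\theta)$.
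\end{theorem}

\begin{proof}
For $v\in U^\pi$, Proposition \ref{peuler} with $u=v$ shows that $z_v$ and $x_v\in X$ differ at the nodes by at most $C\eta(\pi)$. Conversely, let $u\in U^\beta$. By Propositions \ref{peuler} and \ref{pdisc} there is $v\in U^\pi$ such that $z_v$, and hence also $x_v$, differs from $x_u$ at the nodes by at most $C\eta(\pi)$. Together with Theorem \ref{tcap} this proves the estimates for the attainable set.

On one step each of $x_u$, $x_v$, $z_v$ varies by at most $C\Delta\beta\le C\beta^{1-p}$. This gives the estimates for the set of trajectories.

Now take a point $(t,x_u(t))\in F^\beta$. We may assume that $u=0$ after the time $t$. If $t_i$ is the first node with $t_i\ge t$, then $(t_i,x_u(t_i))$ lies within $C\Delta\le C\eta(\pi)$ of the given point. Hence this point lies within $C\eta(\pi)$ of $\Phi^\pi$ and of $F^\pi$. Theorem \ref{tcap} now gives the estimates for the funnel.
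\end{proof}

For $p<2$ the term $\Delta\beta^{2-q}$ grows with $\beta$. Balancing it against the first term gives the following rule.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{tfin}, let $\Delta$ be small enough and $(p-1)\delta^q+\sigma^2\le\Delta$. The choice $\beta=r\Delta^{-1/p}$ gives $h_C(X,Z^\pi)\le C\Delta^{1-1/p}$. If $p\ge2$, then with this choice the distances in \eqref{f2} and \eqref{f3} are at most $C\Delta$. If $1\le p<2$, then
\begin{align*}
h_{n+1}(F,\Phi^\pi)&\le C\Delta^{p/2}&&\text{for }\ \beta=\Delta^{-1/2},\\
h_n\big(X(\theta),Z^\pi(\theta)\big)&\le C\Delta^{\frac{p+s(p-1)}{2+s(p-1)}}&&\text{for }\ \beta=\Delta^{-\frac1{2+s(p-1)}}.
\end{align*}
\end{corollary}

\section{Sharpness of the Estimates}

In this section $\theta=r=1$, all initial states are zero, and $p'=p/(p-1)$ for $p>1$. Fix a $C^\infty$ function $\phi\ge0$ which vanishes on $[0,1/2]$ but not on all of $[0,1]$. Consider the system
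\begin{equation}\label{ex}
\dot x=u,\qquad\dot y_1=\langle x,u\rangle,\qquad\dot y_2=\|x\|^s,\qquad\dot y_3=\phi(t)u_1
\end{equation}
with state $(x,y)\in\mathbb R^m\times\mathbb R^3$. All its trajectories and broken lines satisfy $\|x\|\le1$. We cut off $\|x\|^s$ smoothly in the region $\|x\|\ge2$. Then the system satisfies 2.A, 2.B and has smoothness $s$. For $s=2$ it is of class $C^\infty$.

\begin{theorem}\label{tlow}
Let $p\ge1$, $m\ge1$ and $s\in[1,2]$. For the system \eqref{ex}, the inequalities \eqref{cap} for $\beta\ge1$ and the inequalities \eqref{f1}--\eqref{f3} under \eqref{range} also hold in the reverse direction, with some $c>0$ in place of $C$.
\end{theorem}

\begin{proof}
We treat the four terms separately. Note that Euler's scheme reproduces the component $x$ exactly. The functions $\chi$ used below are Lipschitz on $\{\|x\|\le1\}$ with constants independent of $\pi$, so a gap between their values bounds the distance from below.

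\vspace{1mm}
\emph{The term $\Delta\beta^{2-q}$.} The function $\chi=\|x\|^2/2-y_1$ vanishes along all trajectories. At the end of the broken line $z_v$ it equals $\frac12\Delta^2\sum_i\|v_i\|^2$. If $p\le2$, take $\|v_i\|=\beta$ on $\lfloor1/(\Delta\beta^p)\rfloor$ steps and $v_i=0$ on the others. Then $\chi\ge\Delta\beta^{2-p}/4$. If $p>2$, take all $\|v_i\|$ equal to a point of $\Lambda\cap[1/2,1]$. Then $\chi\ge\Delta/8$. So each distance in \eqref{f1}--\eqref{f3} is at least $c\Delta\beta^{2-q}$. It is therefore enough to prove the remaining lower bounds for these distances up to an additive error $C\Delta\beta^{2-q}$.

\vspace{1mm}
\emph{The terms with $\beta$ alone.} Let $e\in S$ and $\tau=(2\beta)^{-p}$. The control function equal to $2\beta e$ on $[0,\tau]$ and to zero afterwards is admissible and gives $\|x(\tau)\|-\beta\tau=\beta\tau$. Every control function from $U^\beta$ gives $\|x(t)\|-\beta t\le0$ for all $t$. Hence the distances from $X$ to $X^\beta$ and to $Z^\pi$ are at least $\beta\tau=c\beta^{1-p}$. The function $\|x\|-\beta t$ has Lipschitz constant at most $2\beta$, so the distances from $F$ to $F^\beta$ and to $\Phi^\pi$ are at least $\tau/2=c\beta^{-p}$.

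For the attainable set take
\[
\chi=\frac{\|x\|^{s+1}}{(s+1)\beta}-y_2.
\]
For $u\in U^\beta$ we have $\|x(1)\|\le\beta$ and $\|x(t)\|\ge\|x(1)\|-\beta(1-t)$. Integration gives $\chi\le0$ on $X^\beta(1)$. By Proposition \ref{peuler}, $\chi\le C\Delta\beta^{2-q}$ on $Z^\pi(1)$. The above pulse, moved to $[1-\tau,1]$, leads to a point of $X(1)$ at which
\[
\chi=\frac{(2\beta\tau)^{s+1}}{2(s+1)\beta}=c\beta^{-k}.
\]

\vspace{1mm}
\emph{The term $\sigma^2$.} There is $e\in S$ with $\langle e,b\rangle\le1-\sigma^2/2$ for all $b\in S_\sigma$. Put $\chi=\langle e,x\rangle$. The control $u\equiv e$ gives $\chi=1$ at $t=1$, while $\chi\le1-\sigma^2/2$ at all points of all broken lines.

\vspace{1mm}
\emph{The term $\delta^q$ for $p>1$.} If $p\le2$, put $\rho_*=\delta/2$. If $p>2$, let $\rho_*$ be the largest odd multiple of $\delta/2$ not exceeding $1$; then $\rho_*\ge1/3$. Choose $\lambda\in[0,1/\|\phi\|_{p'}]$ so that $\psi=\rho_*^{p-1}+\lambda\phi$ has $\|\psi\|_{p'}=1$. Put $\chi=\rho_*^{p-1}x_1+\lambda y_3$. The admissible control $(\psi^{p'-1},0,\dots,0)$ gives $\chi=1$ at $t=1$. Along the trajectory of any $v\in U^\pi$ we have at all times
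\[
\chi\le\int_0^1\psi\|v\|\le1-\int_0^1\Big(\frac{\psi^{p'}}{p'}+\frac{\|v\|^p}{p}-\psi\|v\|\Big).
\]
The last integrand is nonnegative by Young's inequality. For $t\le1/2$ it is a convex function of $\rho=\|v(t)\|$ which vanishes at $\rho_*$ together with its derivative. Its second derivative is at least $c\rho_*^{p-2}$ for $|\rho-\rho_*|\le\delta/4$. The distance from $\rho_*$ to $\Lambda$ is $\delta/2$, so the integrand is at least $c\rho_*^{p-2}\delta^2\ge c\delta^q$ on $[0,1/2]$. Euler's scheme changes $y_3$ by at most $C\Delta$. Thus $\chi\le1-c\delta^q+C\Delta$ at all points of all broken lines.
\end{proof}

\begin{remark}
By Theorem \ref{tlow}, no choice of parameters satisfying \eqref{range} improves the orders in Corollary \ref{cor}. If $p<2$ and $\beta=\Delta^{-1/p}$, so that the geometric constraint is inactive, the errors for the funnel and the attainable set of \eqref{ex} are at least $c\Delta^{2-2/p}$. This is a strictly worse order, because $p/2-(2-2/p)=(2-p)^2/(2p)$. For $p=1$ the conditions $\beta\to\infty$, $\Delta\beta\to0$, $\sigma\to0$ imply $h_{n+1}(F,\Phi^\pi)\to0$ for every system satisfying 2.A and 2.B. For the system \eqref{ex} they are also necessary.
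\end{remark}

The term $\Delta\beta^{2-q}$ in the last proof came from the inexactness of Euler's step. We now show that in the Lipschitz class the same fractional orders are forced by the time grid alone. Let $U^\Delta$ be the set of all $u\in U$ which are constant on each $[t_i,t_{i+1})$.

\begin{theorem}\label{texact}
Let $1<p<2$. There is an autonomous system \eqref{sys} with $m=2$ and $n=5$, satisfying 2.A and 2.B, such that for all small $\Delta$
\[
h_{6}(F,F^\Delta)\ge c\,\Delta^{p/2},\qquad h_5\big(X(1),X^\Delta(1)\big)\ge c\,\Delta^{(2p-1)/(p+1)}.
\]
\end{theorem}

\begin{proof}
For $x\in\mathbb R^2$ let $\omega(x)=\max\{1-\|x\|,0\}\,(-x_2,x_1)$. Let $L$ run through the numbers $4^{-j}$, $j\ge1$. For $\gamma\ge1$ put
\[
\omega_\gamma(x)=\sum_L\rho_L\,\omega\Big(\frac{x-(L,0)}{\rho_L}\Big),\qquad\rho_L=L^\gamma/4.
\]
The summands have a common Lipschitz constant and are supported in disjoint discs. So $\omega_\gamma$ is bounded and Lipschitz. Since $p'>2$, we may consider the system
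\[
\dot x=u,\qquad\dot y_1=\langle\omega_{p'-1}(x),u\rangle,\qquad\dot y_2=\langle\omega_{p'}(x),u\rangle,\qquad\dot y_3=\|x\|.
\]

We need two facts about line integrals of $\omega_\gamma$. First, a straight segment in the disc $\|x\|\le R$ meets only supports with $L\le4R/3$, and each of them contributes at most $\rho_L^2$. Hence
\begin{equation}\label{seg}
\Big|\int_{\text{segment}}\langle\omega_\gamma(x),dx\rangle\Big|\le CR^{2\gamma}.
\end{equation}
Second, consider the following test motion. Go from the origin along the $x_1$-axis to the circle of radius $\rho_L/2$ about $(L,0)$. Then run counterclockwise around this circle until the total length is $2L$. At constant speed and in time $\tau=(2L)^{p'}<1$, this motion has $\|u\|_p=1$. The field $\omega_\gamma$ is orthogonal to the axis, and its tangential component on the circle is $\rho_L/4$. So its integral along the test motion is at least $L^{\gamma+1}/16$.

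\vspace{1mm}
\emph{The funnel.} The test motion with $\gamma=p'-1$, performed on $[0,\tau]$, gives a point of $F$ with $t=\tau$ and $y_1\ge L^{p'}/16$. Let $u\in U^\Delta$ and $t\le2\tau$. On $[0,t]$ we have $\|x\|\le(2\tau)^{1/p'}\le4L$, and the path consists of at most $2\tau/\Delta+1$ segments. By \eqref{seg},
\[
y_1(t)\le C\big(L^{2p'-2}\Delta^{-1}+L^{p'-2}\big)L^{p'}.
\]
Take the largest $L$ with $L^{2p'-2}\le\varepsilon\Delta$. For a small fixed $\varepsilon>0$ and all small $\Delta$ we get $y_1(t)\le L^{p'}/32$. The points of $F^\Delta$ with $t>2\tau$ are farther than $\tau$ from the chosen point. Hence $h_6(F,F^\Delta)\ge L^{p'}/32\ge c\Delta^{p/2}$.

\vspace{1mm}
\emph{The attainable set.} Wait at the origin and perform the test motion with $\gamma=p'$ on $[1-\tau,1]$. This gives a point of $X(1)$ with $y_2\ge L^{p'+1}/16$ and $y_3\le(2L)^{p'+1}$. Suppose that the trajectory of some $u\in U^\Delta$ ends within $L^{p'+1}/32$ of this point. Then
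\[
y_2(1)\ge L^{p'+1}/32,\qquad y_3(1)\le CL^{p'+1}.
\]
Let $R_i$ be the maximum of $\|x\|$ on $[t_i,t_{i+1}]$, and let $R=\max_iR_i$. By H\"older's inequality, the passage of $\|x\|$ from $R/2$ to $R$ takes time at least $(R/2)^{p'}$. Thus $(R/2)^{p'+1}\le y_3(1)$, and so $R\le CL$.

On each step $x$ is affine in $t$, so $R_i$ is attained at an end of the step. At time distance $\lambda\Delta$ from that end we have $\|x\|\ge(1-2\lambda)R_i$. Integration gives $\Delta\sum_iR_i\le4y_3(1)$. Now \eqref{seg} yields
\[
y_2(1)\le C\sum_iR_i^{2p'}\le CL^{2p'-1}\Delta^{-1}L^{p'+1}.
\]
If $L$ is the largest value with $L^{2p'-1}\le\varepsilon\Delta$ and $\varepsilon$ is small, this contradicts the lower bound for $y_2(1)$. Hence the distance is at least $L^{p'+1}/32$. It remains to note that $(p'+1)/(2p'-1)=(2p-1)/(p+1)$.
\end{proof}

\begin{remark}\label{rnon}
The assumption that the system is affine in $u$ cannot be omitted from Theorem \ref{tcap}. Let $0<\alpha<1$ and $G(\rho)=(1+\rho)^\alpha-1$. The system $\dot x=u$, $\dot y=G(|u|)$ with scalar control has a Lipschitz right-hand side and satisfies the conditions of \cite{hhg}. By concavity of $G$, the function $\chi=xG(\beta)/\beta-y$ is nonpositive on $F^\beta$. Its Lipschitz constant is at most $2$. A pulse of height $2\beta$ and duration $(2\beta)^{-p}$ gives
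\[
\chi=(2\beta)^{-p}\big(2G(\beta)-G(2\beta)\big)\ge c\beta^{\alpha-p}
\]
for large $\beta$. As $\alpha$ may be close to $1$, no exponent greater than $p-1$ is valid for the funnels or the attainable sets of all systems of that class.
\end{remark}

\section*{Conclusion}

For control-affine systems satisfying 2.A and 2.B, with $p>1$, the geometric constraint $\|u(t)\|\le\beta$ affects the set of trajectories, the integral funnel and the attainable set with three different sharp orders: $p-1$, $p$ and $p+s(p-1)$. Smoothness beyond $s=2$ brings no further gain. For the finite set of Euler's broken lines, the worst-case error has been determined up to a constant factor in all four parameters. In particular, for $1\le p<2$ the bound $\beta$ should be chosen according to the set that is to be computed. For the funnel and the attainable set it should be of smaller order than the largest value which the control resource allows.

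\end{document}
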